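# Compressive Sensing via Random Filter: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

*Abstract:*

Li, Xiang and Li (arXiv:0811.0152) measure a signal by sampling it both directly and after convolution with a white random waveform. Their main theorem states that on the order of $S\log(n/\delta)+\log^3(n/\delta)$ samples recover an $n$-dimensional signal, $S$-sparse in any orthonormal basis, with probability $1-O(\delta)$. We show that this statement is false as printed, so that it has no proof at full strength. We then prove the same conclusion, with the same number of samples, in two cases. The first is every basis, for random-phase filters with comparable gains, which includes Romberg's theorem on random convolution. The second is the Gaussian filter, for every basis that is spread in frequency. The recovery proof consists of three short exponential moment computations, and its only outside tool is the Golden–Thompson inequality.

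## I. INTRODUCTION

Classical sampling ties the number of samples to the bandwidth of a signal, whereas compressive sensing (CS) ties it to the sparsity. Let $x_0=\Psi\alpha_0\in\mathbb R^n$, where $\Psi$ is a real orthonormal basis and $\alpha_0$ has $S$ nonzero entries. One acquires $m\ll n$ linear measurements

$$y=\Phi x_0 \tag{1.1}$$

and solves

$$\min_\alpha\|\alpha\|_1\quad\text{subject to}\quad \Phi\Psi\alpha=y. \tag{1.2}$$

A random $\Phi$ is called *universal* if this succeeds with high probability for each fixed $\Psi$. Filtering followed by subsampling is an attractive choice of $\Phi$, since it is easy to build and fast to apply.

In [4], Tropp et al. studied random filters numerically. In [2], Romberg proved universality for a filter with random phases and unit gain at every frequency, using $O(S\log(n/\delta)+\log^3(n/\delta))$ samples. In [1], Li, Xiang and Li asserted the same bound for a filter with independent taps, and added a branch of direct samples to make up for the frequencies that such a filter attenuates. Their later paper [5] drops this branch, remarks that a white filter is unsuited to frequency-sparse signals, and states a bound depending on the coherence of $\Psi$ with the Fourier basis. For $\Psi=I$, Mendelson, Rauhut and Ward [6] obtained guarantees that are uniform over all sparse signals.

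The arguments of [1] and [2] follow Candès and Romberg [3]. They bound a Gram matrix by Rudelson's theorem and Talagrand's inequality, bound the correlations between columns by Talagrand's inequality again, and finish with the random signs of $\alpha_0$. The textbook version of this method [7, Chapters 8 and 12] treats the Gram matrix by the matrix Bernstein inequality, but still obtains the correlation bound from Talagrand's inequality. The two usual ways around that inequality give only $S\log^2 n$ here. The elementary vector Bernstein inequality loses a logarithm because it uses only the total variance. The golfing scheme [8] loses one because the squared coherence is of order $\log n$.

We keep the outline of [2, 3] and remove its deep ingredients without losing a logarithm. The correlation bound is obtained from the tangent line to the square root. One Gaussian integral gives the coherence bound, the row norm bound and the final estimate for the signs. No empirical process theory, symmetrization or iterative certificate is needed. By working in a subspace of dimension $2S$, the same proof also handles filters that are not orthogonal.

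## II. MAIN RESULTS

Let $n\ge2$, and let $H=(h_{t-j})_{t,j\in\mathbb Z_n}$ be the convolution matrix of a real random waveform $h$. The system of [1] is

$$H_c=\begin{bmatrix}H\\ \sqrt n\,I\end{bmatrix}. \tag{2.1}$$

Fix $\Psi$, with columns $\psi_j$, and a support $\Gamma$ of size $S\ge1$. The signs $z$ of $\alpha_0$ on $\Gamma$ are uniformly random, and the magnitudes are arbitrary. The matrix $\Phi$ consists of a uniformly random set $\Omega$ of $m$ rows of $H_c$, and $H,\Omega,z$ are independent. We write $\Omega_1$ and $\Omega_2$ for the times sampled in the filtered and the direct branch. *Recovery* means that $\alpha_0$ is the unique solution of (1.2). For $0<\delta<1$ put

$$m_*=S\log(n/\delta)+\log^3(n/\delta).$$

Theorem 2.1 of [1] is the following assertion, where $C$ is a numerical constant.

> **(U)** If $m\ge Cm_*$, then recovery holds with probability $1-O(\delta)$.

It is asserted for all $\Psi$ and $\Gamma$ and for independent zero-mean taps. It is argued for the *Gaussian filter* $h\sim N(0,I)$.

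For $0\le\omega\le n/2$, let $P_\omega$ be the orthogonal projection onto the span of $\cos(2\pi\omega t/n)$ and $\sin(2\pi\omega t/n)$. These projections sum to $I$, and

$$\|P_\omega e_t\|^2\le \frac2n,\qquad H^TH=n\sum_\omega\rho_\omega^2P_\omega,\qquad \rho_\omega=\frac1{\sqrt n}\Big|\sum_th_te^{-2\pi i\omega t/n}\Big|. \tag{2.2}$$

Here $\|\cdot\|$ is the Euclidean or operator norm. We call the $\rho_\omega$ the *gains* and set $\operatorname{cond}(H)=\max\rho_\omega/\min\rho_\omega$, taken to be infinite if $H$ is singular. Let

$$D=\sum_\omega\varepsilon_\omega P_\omega, \tag{2.3}$$

where the $\varepsilon_\omega$ are independent uniform signs, independent of everything else. The matrix $D$ is symmetric, orthogonal and circulant. We call the filter *sign-symmetric* if $DH$ has the same law as $H$. Both the Gaussian filter and Romberg's filter are sign-symmetric.

**THEOREM 2.1.** *Let $\Psi$ and $\Gamma$ be arbitrary, let $H$ be sign-symmetric, and let $\kappa\ge1$. If $m\ge C\kappa^2m_*$, then recovery fails with probability at most $3\delta+\Pr(\operatorname{cond}(H)>\kappa)$.*

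Thus (U) holds in every basis when the gains are within a constant factor of each other. The case $\kappa=1$ gives Romberg's theorem, since the proof uses only the filtered branch.

**THEOREM 2.2.** *Let $H$ be the Gaussian filter, let $\Gamma$ be arbitrary, and put $\beta=\max_{\omega,j}\|P_\omega\psi_j\|^2$. If $\min(m,1/\beta)\ge Cm_*$, then recovery fails with probability at most $5\delta$.*

Thus (U) holds for the Gaussian filter whenever $\beta\le4/m$. For $\Psi=I$ this is automatic, since $\beta\le2/n$ and $m\le2n$.

Some restriction on the filter or on the basis is unavoidable.

**THEOREM 2.3.** *Let $n\to\infty$ through powers of two.*

*(a) Let the $h_t$ be i.i.d. with a fixed law of mean zero, variance one and finite fourth moment. Let $\Psi$ be the Haar basis and $x_0$ a nonzero constant signal, so that $S=1$. For large $n$ and $m\le n^{1/4}$, recovery fails with probability at least $c/\sqrt m$, where $c>0$ is a constant.*

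*(b) Let $H$ be the Gaussian filter. There are $\Psi$ and $\Gamma$, with $\log^2n\le S<2\log^2n$, such that for every fixed $C$ and $m\le CS\log n$, the probability of recovery tends to zero.*

In (a), take $\delta=1/n$ and $m=\lceil Cm_*\rceil$. The failure probability is then at least of order $(\log n)^{-3/2}$, whereas (U) promises $O(1/n)$. This refutes (U) for the Gaussian, uniform and Bernoulli taps named in [1]. Part (b) refutes it even for fixed $\delta$.

The argument in [1] centres the sampled rows by averaging over the filter, and then treats them as independent. But all rows share one filter, and once that filter is fixed, $H^TH$ is not a multiple of the identity.

## III. PROOFS

Sections 3.1–3.3 contain the whole proof of Theorem 2.1. Throughout,

$$L=2\log(n/\delta)\ge1,\qquad M=24(S+L^2),$$

so that $e^{-L}=\delta^2/n^2$ and $ML\le192\,m_*$.

### 3.1 PRELIMINARIES

The first lemma is a standard Gaussian linearization; see, for example, [9].

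**LEMMA 3.1.** *If $A$ is a fixed matrix with $d$ rows and $\varepsilon$ is a vector of independent uniform signs, then*

$$\Pr\big(\|A\varepsilon\|^2>(2d+4L)\|A\|^2\big)\le e^{-L}.$$

*Proof:* Assume $\|A\|=1$, and let $g\sim N(0,I_d)$ be independent of $\varepsilon$. Since $\cosh x\le e^{x^2/2}$,

$$\mathrm E\,e^{\|A\varepsilon\|^2/4}=\mathrm E\,e^{\langle g,A\varepsilon\rangle/\sqrt2}\le \mathrm E\,e^{\|A^Tg\|^2/4}\le\mathrm E\,e^{\|g\|^2/4}=2^{d/2}\le e^{d/2}.$$

Apply Markov's inequality. ∎

The second lemma replaces Rudelson's theorem and both uses of Talagrand's inequality. Part (i) is the argument of Ahlswede and Winter [10]. It uses the Golden–Thompson inequality, $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ for real symmetric $A,B$ [11, Section IX.3]. The inequality in (ii) is of a known type [7, Chapter 8], and the point here is its proof. Bounding an exponential of the norm one summand at a time is an idea used by Pinelis [12]. Janz [13] obtains sharper inequalities of this type by mixing supermartingales.

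**LEMMA 3.2.** *Let $m\ge4ML$, and let $(a_k,b_k)$, $1\le k\le m$, be independent copies of $(a,b)\in\mathbb R\times\mathbb R^d$, where*

$$\mathrm E\,bb^T=I,\qquad \mathrm E\,ab=0,\qquad \mathrm E\,a^2\le1,\qquad \|b\|^2\le M,\qquad a^2\le M/L.$$

*Put $G=\sum_kb_kb_k^T$ and $V=\sum_ka_kb_k$. Then*

$$\text{(i)}\ \ \Pr\big(\lambda_{\min}(G)\le m/4\big)\le de^{-L},\qquad\text{(ii)}\ \ \Pr\big(\|V\|\ge5\sqrt{mM}\big)\le e^{-L}.$$

*Proof:* (i) Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\mathrm E\,e^{-bb^T/M}\preceq(1-\frac1{2M})I$. Removing one summand at a time by Golden–Thompson and independence gives $\mathrm E\operatorname{tr}e^{-G/M}\le de^{-m/(2M)}$. If $\lambda_{\min}(G)\le m/4$, this trace is at least $e^{-m/(4M)}$. Markov's inequality gives (i).

(ii) The vector $X=ab/\sqrt{mM}$ has mean zero, and the hypotheses give

$$\|X\|\le\frac1{2L},\qquad \mathrm E\|X\|^2\le\frac1m,\qquad \mathrm E\langle u,X\rangle^2\le\frac1{mL}\quad\text{for }\|u\|\le1. \tag{3.1}$$

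Let $f(s)=\sqrt{1+\|s\|^2}$. Fix $s\in\mathbb R^d$ and put $u=s/f(s)$. The square root lies below its tangent and $f\ge1$, so

$$f(s+X)-f(s)\le\frac{2\langle s,X\rangle+\|X\|^2}{2f(s)}\le\langle u,X\rangle+\tfrac12\|X\|^2=:\Delta.$$

By (3.1),

$$L\Delta\le1,\qquad \mathrm E\Delta\le\frac1{2m},\qquad \mathrm E\Delta^2\le2\,\mathrm E\langle u,X\rangle^2+\tfrac12\mathrm E\|X\|^4\le\frac5{2mL}.$$

As $e^x\le1+x+x^2$ for $x\le1$, it follows that

$$\mathrm E\,e^{Lf(s+X)}\le(1+3L/m)\,e^{Lf(s)}.$$

Applying this $m$ times, starting from $f(0)=1$, gives $\mathrm E\exp\big(Lf(V/\sqrt{mM})\big)\le e^{4L}$. Since $f(s)\ge\|s\|$, Markov's inequality gives (ii). ∎

### 3.2 COHERENCE BOUNDS

Random signs in frequency spread a fixed subspace evenly over time. This is the principle used by Ailon and Chazelle [14] and by Romberg [2].

**LEMMA 3.3.** *Fix a matrix $Q$ with $d$ columns and $\|Q\|\le1$, and a vector $x$ with $\|P_\omega x\|^2\le\gamma$ for all $\omega$. Then*

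$$\Pr\big(\|Q^TDx\|^2>\gamma(2d+4L)\big)\le e^{-L}.$$

*Proof:* We have $Dx=B\varepsilon$, where $B$ has the orthogonal columns $P_\omega x$. Hence $\|Q^TB\|^2\le\gamma$, and Lemma 3.1 applies. ∎

### 3.3 SPARSE RECOVERY

**PROPOSITION 3.4.** *Fix an $n\times n$ matrix $U$ whose columns $u_j$ have norm at most one. Suppose that an $n\times S$ matrix $Y$ satisfies*

$$Y^TU_\Gamma=I,\qquad \|Y\|\le\kappa,\qquad \|Y^Tu_j\|\le\frac1{5\sqrt L}\quad(j\notin\Gamma), \tag{3.2}$$

*and that $m\ge10^4\kappa^2ML$. Then, with probability at least $1-3\delta$ over $D,\Omega,z$, every $v\ne0$ for which $DUv$ vanishes on $\Omega_1$ satisfies $\|\alpha_0+v\|_1>\|\alpha_0\|_1$.*

For Romberg's filter $U$ is orthogonal, and one may read $Y=Q=U_\Gamma$ and $q_j=u_j$ for $j\notin\Gamma$ below. The first step of the proof is a standard coupling (compare [15]), and the last is the primal form of Fuchs's criterion [16].

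*Proof:* Generate $\Omega$ by drawing $m$ rows of $H_c$ independently and uniformly, and then completing the set of distinct rows at random to size $m$. By symmetry, $\Omega$ is uniform. Put $r_k=\sqrt{2n}\,De_t$ if the $k$th draw is row $t$ of the filtered branch, and $r_k=0$ otherwise. Given $D$, the $r_k$ are i.i.d. and $\mathrm E\,r_kr_k^T=I$.

Let the columns of $Q$ be an orthonormal basis for the span of the columns of $U_\Gamma$ and $Y$. There are $d\le\min(2S,n)$ of them. Put $q_j=u_j-QQ^Tu_j$, which is zero for $j\in\Gamma$, and define

$$b_k=Q^Tr_k,\qquad a_{kj}=\langle q_j,r_k\rangle,\qquad G=\sum_kb_kb_k^T,\qquad V_j=\sum_ka_{kj}b_k.$$

Apply Lemma 3.3 with $x=e_t$ and $\gamma=2/n$, for every $t$, to $Q$ and to each $q_j$ with $j\notin\Gamma$. Outside a set of $D$ of probability $n^2e^{-L}$, every possible draw satisfies

$$\|b_k\|^2\le8d+16L\le M,\qquad a_{kj}^2\le8+16L\le M/L.$$

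Fix such a $D$. We have $Q^Tq_j=0$ and $\|q_j\|\le1$, and (3.2) forces $\kappa\ge1$. So Lemma 3.2 applies for each $j\notin\Gamma$. Except with probability $2ne^{-L}$, the matrix $G$ is invertible and all the vectors $w_j=Y^Tu_j+Y^TQG^{-1}V_j$, $j\notin\Gamma$, satisfy

$$\|w_j\|\le\frac1{5\sqrt L}+20\kappa\sqrt{M/m}\le\frac2{5\sqrt L}.$$

These vectors are independent of $z$. By Lemma 3.1 with $A=w_j^T$, except with a further probability $ne^{-L}$,

$$\langle z,w_j\rangle^2\le6L\|w_j\|^2<1\qquad(j\notin\Gamma). \tag{3.3}$$

The exceptional probabilities total at most $(n^2+3n)e^{-L}\le3\delta$.

Now let $DUv$ vanish on $\Omega_1$. For each $k$,

$$0=\langle r_k,Uv\rangle=b_k^TQ^TUv+\sum_{j\notin\Gamma}a_{kj}v_j.$$

Multiply by $b_k$, sum over $k$, and apply $Y^TQG^{-1}$. Since $Y^TQQ^T=Y^T$ and $Y^TU_\Gamma=I$, the result is

$$v_\Gamma=-\sum_{j\notin\Gamma}v_jw_j. \tag{3.4}$$

Therefore

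$$\|\alpha_0+v\|_1-\|\alpha_0\|_1\ge\langle z,v_\Gamma\rangle+\sum_{j\notin\Gamma}|v_j|\ge\sum_{j\notin\Gamma}\big(1-|\langle z,w_j\rangle|\big)|v_j|.$$

By (3.3), this is positive unless $v$ vanishes off $\Gamma$. In that case $v=0$ by (3.4). ∎

*Proof of Theorem 2.1:* Replace $H$ by $DH$, which has the same law, and condition on an $H$ with $\operatorname{cond}(H)\le\kappa$. Let $U=H\Psi/\|H\|$, and let $Y$ consist of the columns of $U^{-T}$ indexed by $\Gamma$. Then (3.2) holds, with $Y^Tu_j=0$ for $j\notin\Gamma$. Apply Proposition 3.4. ∎

The use of an inverse matrix to correct for anisotropy, at the price of a condition number, appears in Kueng and Gross [17].

### 3.4 THE GAUSSIAN FILTER

For Theorem 2.2 we only need a different $Y$, which inverts the filter on its strong frequencies alone. This section uses one more published fact [18, Theorem 1.2]. For fixed symmetric $S\times S$ matrices $B_\omega$, independent uniform signs $\varepsilon_\omega$ and $t\ge0$,

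$$\Pr\Big(\lambda_{\min}\Big(\sum\varepsilon_\omega B_\omega\Big)\le-t\Big)\le S\exp\Big(-\frac{t^2}{2\|\sum B_\omega^2\|}\Big). \tag{3.5}$$

*Proof of Theorem 2.2:* Choose $C$ so that $\min(m,1/\beta)\ge64\cdot10^4ML$. The $\rho_\omega^2$ are independent, each with law $\chi_1^2$ or $\chi_2^2/2$. In both cases the median of $\rho_\omega$ exceeds $1/2$, and $\mathrm E\,e^{s\rho_\omega^2}\le e^{2s}$ for $0\le s\le1/4$.

Let $\Pi$ be the sum of those $P_\omega$ for which $\rho_\omega$ exceeds its median. Then $\Pi=(I+D')/2$, where $D'$ has the law (2.3). Put $W=\Psi_\Gamma^T\Pi\Psi_\Gamma$. Each of the following statements fails with probability at most $ne^{-L}$.

1. *$\|H\psi_j\|^2\le4n$ for all $j$.* By (2.2), $\mathrm E\exp\big(\|H\psi_j\|^2/(4\beta n)\big)\le e^{1/(2\beta)}$. So a given $j$ fails with probability at most $e^{-1/(2\beta)}$.

2. *$\|\Psi_\Gamma^T\Pi\psi_j\|\le1/(20\sqrt L)$ for all $j\notin\Gamma$.* This vector equals $\frac12\Psi_\Gamma^TD'\psi_j$, so Lemma 3.3 applies with $\gamma=\beta$.

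3. *$W\succeq I/4$.* The matrices $B_\omega=\Psi_\Gamma^TP_\omega\Psi_\Gamma\succeq0$ sum to $I$, and each has trace at most $S\beta$. Hence $\|\sum B_\omega^2\|\le S\beta$, and (3.5) applies with $t=1/2$.

Replace $H$ by $DH$ as before, and condition on an invertible $H$ with these three properties. Put

$$U=\frac{H\Psi}{2\sqrt n},\qquad Y=2\sqrt n\,H^{-T}\Pi\Psi_\Gamma W^{-1}.$$

Then $\|u_j\|\le1$, $Y^TU=W^{-1}\Psi_\Gamma^T\Pi\Psi$, and $Y^TY\preceq16W^{-1}\preceq64I$. So (3.2) holds with $\kappa=8$. By Proposition 3.4, the total failure probability is at most $3\delta+3ne^{-L}\le5\delta$. ∎

### 3.5 COUNTEREXAMPLES

In both examples the filter attenuates part of the signal, and spikes can imitate the direct samples at small cost. Both bases satisfy $\|\Psi^Te_t\|_1\le3$ for all $t$, and hence

$$\|\Psi^Tx\|_1\le3\|x\|_1\quad\text{for all }x. \tag{3.6}$$

Let $J=\mathbb Z_n\setminus\Omega_2$, and let $A$ be the submatrix of $H$ with rows $\Omega_1$ and columns $J$. Given a signal $x'$, the signal

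$$x=x'\mathbf 1_{\Omega_2}+v,\qquad\text{where } \operatorname{supp}v\subset J\ \text{ and }\ Av=r:=Ax'_J, \tag{3.7}$$

has the same samples as $x'$ in both branches. If $\Omega_1$ is empty, we take $v=0$.

*Proof of Theorem 2.3(a):* A spike meets one Haar wavelet at each scale, so $\|\Psi^Te_t\|_1\le\sum_{k\ge1}2^{-k/2}+n^{-1/2}\le3$ for $n\ge4$. By scaling, assume $x_0=n^{-1/2}\mathbf 1$, so that $\|\alpha_0\|_1=1$. Fix $\Omega$, put $N=|J|\ge n-m$, and take $x'=x_0$ in (3.7).

Each entry of $AA^T-NI$ has mean zero and variance $O(N)$. Indeed, a diagonal entry is a sum of $N$ independent terms. An off-diagonal entry is $\sum_{j\in J}h_{t-j}h_{t'-j}$, in which each term is correlated with at most one other. Markov's inequality for the squared Frobenius norm gives $AA^T\succeq(N/2)I$, except with probability $O(m^2/n)$. In that case $v=A^T(AA^T)^{-1}r$ satisfies

$$\|v\|_1\le\sqrt N\,\|v\|\le\sqrt2\,\|r\|.$$

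Put $\sigma=n^{-1/2}\sum_th_t$. Then $r_t=\sigma-n^{-1/2}\sum_{j\in\Omega_2}h_{t-j}$, so $\mathrm E\|r-\sigma\mathbf 1\|^2\le m^2/n$. Thus $\|r-\sigma\mathbf 1\|\le1/10$, except with probability $O(m^2/n)$.

By the Berry–Esseen theorem, the distribution function of $\sigma$ is uniformly within $O(n^{-1/2})$ of the standard normal one. So $|\sigma|\le1/(10\sqrt m)$ with probability at least $2c/\sqrt m-O(n^{-1/2})$, for a numerical $c>0$.

For $m\le n^{1/4}$ and large $n$, the three events hold together with probability at least $c/\sqrt m$. Then $\|r\|\le1/5$, and (3.6) gives

$$\|\Psi^Tx\|_1\le3\big(m/\sqrt n+\sqrt2/5\big)<1.$$

So $\alpha_0$ does not solve (1.2). ∎

*Proof of Theorem 2.3(b):* Let $S$ be the power of two in $[\log^2n,2\log^2n)$. Let $\Psi_\Gamma$ be the real Fourier basis of the $S$-periodic signals. Complete it with the nonconstant Haar vectors on each residue class modulo $S$. Then $\|\Psi^Te_t\|_1\le1+\sqrt2+S\sqrt{2/n}\le3$ for large $n$. Each of the next three steps holds with probability tending to one.

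*Step 1: every $r$ equals $Av$ for some $v$ with $\|v\|_1\le2\|r\|/\sqrt{\log n}$.* This is the well-known quotient property of Gaussian matrices [7, Chapter 11], which we verify for $A$.

Fix $\Omega$. Choose $N=\lceil\sqrt n\rceil$ indices $j\in J$ for which the sets $\Omega_1-j$ are disjoint. This can be done greedily, since each choice excludes at most $m^2$ indices. The corresponding columns $g_j$ of $A$ are independent standard Gaussian vectors. For a unit vector $w$ and large $n$,

$$\Pr\Big(\max_j|\langle g_j,w\rangle|\le\sqrt{\log N}\Big)\le(1-N^{-2/3})^N\le e^{-N^{1/3}}.$$

Take a union bound over a $(1/n)$-net of the sphere with at most $(3n)^m=e^{O(\log^4n)}$ points. Also, $\max_j\|g_j\|\le n$ with probability tending to one. Hence, for all unit $w$,

$$\|A^Tw\|_\infty\ge\sqrt{\log N}-1\ge\tfrac12\sqrt{\log n}.$$

By separation, the image of the unit $\ell_1$ ball under $A$ contains the Euclidean ball of radius $\frac12\sqrt{\log n}$.

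*Step 2: a vector with signs $z$ and large $\ell_1$ norm.* For $j\in\Gamma$, let $\rho_j$ denote the gain at the frequency of $\psi_j$. Define $\alpha'$, supported on $\Gamma$, by

$$\alpha'_j=\frac{z_j}{\rho_j^2+S^{-1/2}},\qquad\text{and put}\qquad T=\|\alpha'\|_1,\quad x'=\Psi\alpha'.$$

Among the $\rho_j^2$ are $S/2-1$ independent standard exponential variables. For each of these, $|\alpha'_j|$ has mean at least $(\log S)/(2e)$ and second moment at most $\sqrt S$. Chebyshev's inequality gives $T\ge c'S\log S$ for a numerical $c'>0$.

*Step 3: the samples of $x'$ are small.* By (2.2), $\|Hx'\|^2=n\sum_j\rho_j^2(\alpha_j')^2\le nT$. Each row is sampled with probability $m/(2n)$, independently of $H$ and $z$. So Markov's inequality gives

$$\|(Hx')_{\Omega_1}\|^2\le mT\sqrt{\log S}=o(T^2\log n).$$

Moreover $\|x'\mathbf 1_{\Omega_2}\|_1\le mT\sqrt{2/n}$ and $\max_t|h_t|\le\log n$. Hence the restriction of $H(x'\mathbf 1_{\Omega_2})$ to $\Omega_1$ has norm $o(T)$. The vector $r$ in (3.7) therefore satisfies $\|r\|=o(T\sqrt{\log n})$.

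By Step 1 and (3.6), some $x$ with the same samples as $x'$ has $\|\Psi^Tx\|_1=o(T)$. The vector $\alpha_0+s(\Psi^Tx-\alpha')$ is feasible for (1.2). Since $\alpha'$ and $\alpha_0$ have the same signs, for small $s>0$ its $\ell_1$ norm is at most

$$\|\alpha_0\|_1-sT+s\|\Psi^Tx\|_1<\|\alpha_0\|_1.$$

So recovery fails. ∎

## IV. CONCLUSIONS

A white random filter is not universal at the sampling rate claimed in [1], even with a branch of direct samples. The rate $S\log(n/\delta)+\log^3(n/\delta)$ is valid in every basis for sign-symmetric filters with comparable gains, and in spectrally spread bases for the Gaussian filter. Both facts follow from Proposition 3.4, whose proof needs neither Talagrand's inequality nor Rudelson's theorem. We prove no positive result for independent non-Gaussian taps, which are in general not sign-symmetric.
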